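\documentclass{lipics-v2021}
\usepackage{amsmath,amssymb,amsthm}
\nolinenumbers
\hideLIPIcs
\title{Short semantic proofs need long lines}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\test}{\mathord{?}}
\newcommand{\kw}[1]{\textbf{\upshape #1}}

\begin{document}
\maketitle

\begin{abstract}
Interference can be removed from proofs for SAT solving by attaching programs to clauses, but this makes proof lines long. We show that long lines are unavoidable. Fix any family of at most $2^s$ Boolean functions on $N$ variables. Consider dag-like refutations whose lines come from this family, each line being entailed by at most $s$ clauses or earlier lines. If $s$ is polynomial in $N$, then random CNF formulas of suitable logarithmic width need $N^{\Omega(\log N)}$ lines. So do constant-width formulas that have polynomial-size Frege and DRAT refutations. More generally, no such system with $s = 2^{o(N)}$ is polynomially bounded, and this range of $s$ is optimal. Comparable bounds for arbitrary families were known for tree-like proofs. Ours apply to dag-like Frege with lines of size $2^{o(N)}$, to threshold proofs of degree $o(N)$, and to the checking cost of dynamic proofs with contexts of length $2^{o(N)}$.
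\end{abstract}

\section{Introduction}

The lines of a DRAT proof are just clauses, and yet no superpolynomial lower bound for DRAT is known. Its strength comes from \emph{interference}~\cite{HeuleK17}: a step is justified against the whole current formula, and the new clause need not be entailed by that formula. Rebola-Pardo~\cite{RP25} showed that the same strength can be had with entailment alone. His proofs derive \emph{dynamic constraints}, which say that a clause holds after running a program called the \emph{context}. When a DRAT proof is translated into this system, each redundancy step extends the context, so a single line may grow about as long as the original proof.

One would hope that a better calculus avoids this. It might have loops, rules that replace a program by a shorter one, or a richer language of constraints. The aim would be a system as strong as DRAT in which every line is a short statement, entailed by a few earlier ones. To rule out all such designs at once, a lower bound must ignore syntax. We therefore work with \emph{semantic} proofs~\cite{Krajicek97}, where any sound inference from few premises is allowed. The only property of short lines we use is that there are few of them: $s$ bits describe at most $2^s$ Boolean functions.

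De Rezende, Engstr\"om, Ghannane and Risse~\cite{REGR26} recently proved superpolynomial lower bounds in this generality for \emph{tree-like} proofs, in which a derived line is used only once. As they point out, the usual conversion into tree-like form destroys any bound on line size. For \emph{dag-like} proofs, where lines can be reused, the lower bounds we know of depend on the structure of the lines. Examples are those for cutting planes~\cite{FPPR17,HrubesP17,Sokolov24}, for resolution over parities and polynomial equations~\cite{Braun26,Pang26}, and for Lov\'asz--Schrijver proofs~\cite{Sheshadri26}.

In this work we prove dag-like lower bounds for every small family of lines, with no restriction on the depth or the space of the proof. Fix in advance a family of at most $2^s$ lines over $N$ variables, and allow up to $s$ premises per inference.
\begin{itemize}
\item If $s$ is polynomial in $N$, then random CNF formulas of suitable logarithmic width and polynomial size need $N^{\Omega(\log N)}$ lines (Theorem~\ref{thm:random}).
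\item For polynomial $s$, the same bound holds for constant-width formulas that have polynomial-size Frege and DRAT refutations (Theorem~\ref{thm:constant}).
\item If $s = 2^{o(N)}$, then the system is not polynomially bounded, and it simulates neither Frege nor DRAT. In contrast, for each $\gamma > 0$ some family with $s = 2^{\gamma N}$ is polynomially bounded (Theorem~\ref{thm:threshold}).
\end{itemize}
In particular, dag-like proofs over polynomial inequalities of degree $o(N)$ are not polynomially bounded. Likewise, the dynamic proofs of~\cite{RP25} cannot match DRAT at polynomial checking cost if their contexts have length $2^{o(N)}$ (Theorem~\ref{thm:contexts}).

These results have limits. The hard formulas are drawn at random, and they are polynomially larger than $s$, so nothing follows for unrestricted Frege or DRAT. We reach $s$ close to the square root of the formula size, while the tree-like bounds of~\cite{REGR26} come close to the formula size itself. Finally, our bounds are at best quasi-polynomial, while the bounds for specific systems cited above are exponential.

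\section{Preliminaries}
\label{sec:prelim}

Logarithms are in base $2$, and $[n] = \{1,\dots,n\}$. A \emph{clause} is a disjunction of literals, a \emph{cube} is a conjunction of literals, and $\overline{C}$ is the negation of a clause or cube $C$. A \emph{random $k$-CNF formula} has independent clauses, each made of $k$ independent, uniformly random literals.

\subsection{Lines and semantic proofs}

We identify a logical expression with the set of assignments that \emph{falsify} it. A \emph{line} over $N$ variables is thus a subset of $\{0,1\}^N$, and contradiction is the line $\{0,1\}^N$. A line is entailed by some other lines exactly when it is contained in their union.

Let $\cL$ be a family of lines and $F$ a CNF formula. An \emph{$\cL$-refutation} of $F$ with \emph{fan-in} $s$ is a list $A_1,\dots,A_T$ of members of $\cL$ such that:
\begin{itemize}
\item each $A_t$ is contained in the union of at most $s$ sets, each of which is a clause of $F$ or some $A_a$ with $a < t$; and
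\item $A_T = \{0,1\}^N$.
\end{itemize}
Its \emph{length} is $T$. Neither the lines nor the inferences need to be efficiently computable. A sequence of families $\cL_N$, with a given fan-in, is \emph{polynomially bounded} if every unsatisfiable formula $F$ on $N$ variables has an $\cL_N$-refutation of length polynomial in the size of $F$.

\subsection{Formulas built from probes}
\label{ssc:probes}

All our hard formulas come from one construction. Let $v \geq 2$ and $n,k,m \geq 1$ be integers, and put $q = v^k$ and $\Omega = \Z_v^n$. A \emph{probe} $\xi$ is a list of $k$ pairs $(i_1,z_1),\dots,(i_k,z_k)$ from $[n] \times \Z_v$. It maps each point $x \in \Omega$ to
\[
\xi(x) = (x_{i_1} + z_1, \dots, x_{i_k} + z_k) \in \Z_v^k .
\]
We draw probes $\xi_1,\dots,\xi_m$ independently and uniformly. Given an \emph{arity} $r \in \{1,2\}$, an \emph{edge} is an $r$-element subset of $[m]$. Each edge $e$ forbids a set $Q_e \subseteq \Omega$:
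\[
Q_{\{i\}} = \{x : \xi_i(x) = 0\}, \qquad
Q_{\{i,j\}} = \{x : \xi_i(x) = \xi_j(x)\}.
\]
For $I \subseteq [m]$, we write $V_I$ for the union of the sets $Q_e$ over all edges $e \subseteq I$.

To obtain CNF formulas we use $N = n(v-1)$ variables $u_{i,z}$, for $i \in [n]$ and $0 < z < v$. For $z \in \{0,\dots,v-1\}$, let $[x_i = z]$ be the cube $u_{i,z} \wedge \neg u_{i,z+1}$, where literals on the nonexistent variables $u_{i,0}$ and $u_{i,v}$ are left out. For a probe $\xi$ and $y \in \Z_v^k$, let $[\xi = y]$ be the conjunction of the cubes $[x_{i_p} = y_p - z_p]$ for $p \in [k]$. Define
\[
F_1 = \bigl\{\, \overline{[\xi_i = 0]} : i \in [m] \,\bigr\}, \qquad
F_2 = \bigl\{\, \overline{[\xi_i = y]} \vee \overline{[\xi_j = y]} : i < j,\ y \in \Z_v^k \,\bigr\}.
\]
The formula $F_r$ has width at most $2rk$. For $v = 2$, the formula $F_1$ is a random $k$-CNF formula. The formula $F_2$ is a pigeonhole principle whose pigeons share a small supply of variables, in the spirit of hardness condensation~\cite{Razborov16}.

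\begin{lemma}
\label{lem:upper}
If $m = q+1$, then for every choice of probes $F_2$ has Frege and DRAT refutations with $q^{O(1)}$ symbols.
\end{lemma}
\begin{proof}
Each $\bigvee_z [x_i = z]$ is a tautology with a Frege proof of size $v^{O(1)}$. By distributivity, each $\bigvee_y [\xi_i = y]$ has a proof of size $q^{O(1)}$. These disjunctions and the clauses of $F_2$ form a substitution instance of the pigeonhole formula with $q+1$ pigeons and $q$ holes, which has polynomial-size Frege refutations~\cite{Buss87}. Extended resolution simulates Frege~\cite{CookR79}, and DRAT with new variables simulates extended resolution~\cite{Kullmann99,BussT21}.
\end{proof}

A point $x \in \Omega$ defines the assignment that makes $u_{i,z}$ true iff $x_i \geq z$. The preimage of a clause of $F_r$ under this map is contained in some $Q_e$, and preimages preserve unions and inclusions. \emph{In proving lower bounds, we may therefore regard lines as subsets of $\Omega$, and use the sets $Q_e$ in place of clauses.}

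\subsection{Reuse as a hurdle}

Let us describe the difficulty informally. A line with a short description cannot be correlated with many of the random sets $Q_e$. This counting idea also underlies~\cite{REGR26}. After removing from a line the few sets $Q_e$ it is correlated with, we are left with a \emph{residue}. Clauses have empty residue, contradiction has a huge one, and the residue of a conclusion is almost covered by those of its premises.

In a dag, the errors hidden in ``almost'' can compound along very long paths. Dag-like lower bounds often handle such errors by first deleting all small exceptional sets from the space of assignments~\cite{HakenC99,GGKS18,Sokolov24}. Here that fails. The whole family $\cL$ has too many small sets to delete. If we delete only those occurring in the proof, the remaining space may depend on the entire formula, and the counting argument is lost.

Our solution is to learn a cheap approximation of what should be deleted. We keep weights on all conceivable residues, and delete the points where small residues carry much weight. Then we take the first line whose residue $Y$ is not small. If few earlier residues are noticeable inside $Y$, we continue inside $Y$, where only those few lines matter. Otherwise we double the weight of every small residue that is noticeable inside $Y$. As in other uses of iterative reweighting~\cite{Littlestone88,ChazelleW89}, the second case cannot occur often. The whole process therefore has a short description, however long the proof is.

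\section{A lower bound for arbitrary lines}
\label{sec:lower}

This section proves the following result, from which all our other lower bounds are derived.

\begin{theorem}
\label{thm:main}
Let $0 < \delta < 1/4$, $B \geq 1$ and $r \in \{1,2\}$, and put $d = \lceil (2B+4)/\delta \rceil$. Assume that $q = v^k$ is sufficiently large in terms of $\delta$ and $B$, that $n, m \leq q^B$, and that
\[
K = \Bigl\lfloor \log \frac{n}{v^{2d} \log q} \Bigr\rfloor \geq 1 .
\]
Let $s = q^{1/(2r) - \delta}$, and let $\cL$ be any family of at most $2^s$ lines. With probability at least $1 - 1/q$ over the probes, every $\cL$-refutation of $F_r$ with fan-in $s$ has length greater than $q^{\delta K/2}$.
\end{theorem}

We fix the following parameters:
\begin{align*}
\Delta &= q^{\delta/2}, & \theta &= q^{\delta - 1}, & \eta &= q^{-2B-2}, \\
h &= \lceil s \rceil, \quad w = rh, & L &= s + w \log\bigl(m(nv)^k + 1\bigr), & M &= 2K(4\Delta L + 1).
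\end{align*}
Then $L = O(s \log^2 q)$ and $M = O(\Delta s \log^3 q)$. It follows that $(2wM)^r\theta = O(q^{-\delta/2}\log^6 q)$ and $\Delta M = O(q^{1/2} \log^3 q)$. For large $q$ we thus have
\begin{equation}
\label{eq:params}
(2wM)^r \theta \leq \tfrac14, \qquad 16 \Delta M \leq q, \qquad 3 \leq s \leq M, \qquad m^r \eta \leq q^{-2}.
\end{equation}
We also need two sequences of thresholds, $\rho_j = q^{-2^j}$ and $\beta_j = q^{1 - 2^{j+1}}$. They satisfy
\begin{equation}
\label{eq:scales}
\beta_0 = 1/q, \qquad \rho_j = \beta_{j-1}/q, \qquad \beta_j = \beta_{j-1}\,\rho_j \qquad (j \geq 1).
\end{equation}

\subsection{Fresh edges are rarely heavy}

A set $Y \subseteq \Omega$ is \emph{dense} if $|Y| \geq q^{-2^{K+1}} |\Omega|$. In particular, $Y$ is dense if $|Y| \geq \rho_1 \cdots \rho_K |\Omega|$. An edge $e$ is \emph{heavy} for $Y$ if $|Q_e \cap Y| > \theta |Y|$.

\begin{lemma}
\label{lem:sampler}
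Let $Y$ be dense, and let $g \colon \Omega \to \Z_v^k$ be any function. The probability that a uniformly random probe agrees with $g$ on more than $\theta|Y|$ points of $Y$ is at most $\eta$.
\end{lemma}
\begin{proof}
Consider points $x^1,\dots,x^d \in \Omega$. A pair $(i,z) \in [n] \times \Z_v$ \emph{matches} $y \in \Z_v^d$ if $x^j_i + z = y_j$ for all $j \in [d]$. Call the tuple of points \emph{balanced} if each $y$ is matched by at most $2nv^{1-d}$ pairs.

For independent uniform points of $\Omega$, the number of pairs matching $y$ is binomial with parameters $n$ and $v^{1-d}$. By the Chernoff bound, the tuple is unbalanced with probability at most $v^d \exp(-nv^{1-d}/3)$.

Put $\lambda = n/v^{2d}$, so that $\log v \leq \log q \leq 2^K \log q \leq \lambda$. Then $|Y| \geq 2^{-2\lambda}|\Omega|$. Since $d \geq 24$, we have $v^{d+1} \geq 12d$. So independent uniform points of $Y$ are unbalanced with probability at most
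\[
2^{2d\lambda} \cdot v^d \cdot \exp(-\lambda v^{d+1}/3) \leq 2^{2d\lambda + d\lambda - 4d\lambda} \leq q^{-d}.
\]

A probe agrees with $g$ on all of $x^1,\dots,x^d$ iff, for each $p \in [k]$, its $p$-th pair matches $(g(x^1)_p,\dots,g(x^d)_p)$. For a balanced tuple, this has probability at most $(2v^{-d})^k \leq q^{1-d}$. Let $f(\xi)$ be the fraction of $Y$ on which $\xi$ agrees with $g$. We have shown that $\mathbb{E}[f(\xi)^d] \leq q^{1-d} + q^{-d} \leq 2q^{1-d}$. By Markov's inequality,
\[
\Pr[f(\xi) > \theta] \leq 2q^{1-d}\theta^{-d} = 2q^{1 - \delta d} \leq \eta. \qedhere
\]
\end{proof}

\subsection{Scripts}

We now define a deterministic process that shrinks a subset of $\Omega$. It is driven by a list of moves called a \emph{script}. The process has no access to any refutation, and it reads only the probes that the script names.

A \emph{candidate} is a pair $\chi = (A,\varphi)$, where $A \in \cL$ and $\varphi$ maps some set $J \subseteq [m]$ with $|J| \leq w$ to probes. We think of $\varphi$ as a guess for the probes indexed by $J$. The set $\cC$ of all candidates does not depend on $\xi_1,\dots,\xi_m$, and $|\cC| \leq 2^L$. A \emph{state} consists of:
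\begin{itemize}
\item a \emph{stage} $j \in \{0,\dots,K\}$;
\item a set $I \subseteq [m]$ of \emph{exposed} indices;
\item sets $U \subseteq X \subseteq \Omega$ with $U \cap V_I = \emptyset$; and
\item a positive weight $\omega(\chi)$ for each candidate; we write $\omega(\cC)$ for the total weight.
\end{itemize}
Initially $j = K$, $I = \emptyset$, $U = X = \Omega$, and all weights are $1$.

The \emph{residue} of $\chi = (A,\varphi)$ in a state is $\res(\chi) = (A \cap U) \setminus V$. Here $V$ is defined like $V_{I \cup J}$, except that $\varphi(i)$ replaces $\xi_i$ for each $i \in J \setminus I$. Residues can thus be computed from the state and the exposed probes. A candidate is \emph{tiny} if $|\res(\chi)| \leq \rho_j |X|$.

A \emph{move} consists of a line $A \in \cL$, a list of edges, and one of the types \kw{expose}, \kw{boost} and \kw{descend}. An \kw{expose} move lists exactly $h$ edges, and the other moves list fewer than $h$. Moves are only allowed when $j \geq 1$. A move is executed in three steps.
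\begin{enumerate}
\item (\emph{Cleaning}) While some $x \in U$ satisfies
\begin{equation}
\label{eq:clean}
\sum_{\chi \text{ tiny},\ x \in \res(\chi)} \omega(\chi) > \frac{\beta_{j-1}}{2\Delta}\, \omega(\cC),
\end{equation}
remove the lexicographically first such $x$ from $U$. Residues and tininess are updated after each removal. When no such point is left, let $R(\chi)$ be the residue of each $\chi$, and let $\mathcal{T}$ be the set of tiny candidates.
\item (\emph{Exposure}) For each listed edge $e$ in turn, check that $A \cap U$ is dense and that $e$ is heavy for $A \cap U$. Then replace $I$ by $I \cup e$, and afterwards replace $U$ by $U \setminus V_I$.
\item (\emph{Update}) Let $Y = A \cap U$. An \kw{expose} move does nothing more. A \kw{boost} move doubles the weight of each $\chi \in \mathcal{T}$ with $|R(\chi) \cap Y| > \beta_{j-1}|Y|$. A \kw{descend} move decreases $j$ by $1$, sets both $X$ and $U$ to $Y$, and resets all weights to $1$.
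\end{enumerate}
A script is \emph{legal} if, starting from the initial state, all its moves are allowed and all its checks succeed.

\begin{lemma}
\label{lem:clean}
One cleaning step removes at most $2\Delta|X|/q$ points. One \kw{boost} move multiplies $\omega(\cC)$ by at most $1 + 1/(2\Delta)$.
\end{lemma}
\begin{proof}
The potential $\sum_\chi \omega(\chi) \min(|\res(\chi)|, \rho_j|X|)$ lies between $0$ and $\rho_j |X|\, \omega(\cC)$. Removing $x$ increases no term, and it lowers by $\omega(\chi)$ the term of each tiny $\chi$ with $x \in \res(\chi)$. By~\eqref{eq:clean} and~\eqref{eq:scales}, there are at most $2\Delta\rho_j|X|/\beta_{j-1} = 2\Delta|X|/q$ removals.

Every point of $Y$ has survived the cleaning step, so it violates~\eqref{eq:clean} at the end of that step. Summing over these points gives
\[
\sum_{\chi \in \mathcal{T}} \omega(\chi)\, |R(\chi) \cap Y| \leq \frac{\beta_{j-1}|Y|}{2\Delta}\, \omega(\cC).
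\]
The doubled candidates therefore had total weight at most $\omega(\cC)/(2\Delta)$.
\end{proof}

The next lemma is the only place where we use that the probes are random. Naming a line costs $s$ bits, and this cannot pay for finding $h$ heavy edges.

\begin{lemma}
\label{lem:good}
With probability at least $1 - 1/q$, both of the following hold:
\begin{enumerate}
\item No edge is heavy for $\Omega$.
\item In every nonempty legal script, fewer than half of the moves are \kw{expose} moves.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i \in e$, and fix all probes except $\xi_i$. Then $Q_e = \{x : \xi_i(x) = g(x)\}$, where $g$ is either $0$ or the other probe of $e$. By Lemma~\ref{lem:sampler}, the first property fails with probability at most $m^r\eta \leq q^{-2}$.

Now fix a script, and consider the check for one of its edges $e$. The set $I$ at that time is the union of the previously listed edges, so it is determined by the script. The state and the outcomes of all earlier checks depend only on the probes indexed by $I$. If $e \subseteq I$, then $Q_e \cap U = \emptyset$ and the check fails. Otherwise choose $i \in e \setminus I$ and fix all probes except $\xi_i$. By Lemma~\ref{lem:sampler}, the check succeeds with probability at most $\eta$. Hence a script that lists $p$ edges in total is legal with probability at most $\eta^p$.

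Give a move that lists $p$ edges the mass $\eta^p$. The \kw{expose} moves have total mass at most $2^s (m^r\eta)^h \leq 2^s q^{-2h}$. The other moves have total mass at most $2 \cdot 2^s \sum_{p \geq 0} q^{-2p} \leq 2^{s+2}$. Consider the scripts with $u \geq 1$ moves of which at least half are \kw{expose} moves. Summing over the positions of these moves, the probability that one such script is legal is at most
\[
2^u \cdot 2^{(s+2)u} \cdot q^{-hu} \leq (16/q)^{hu}.
\]
Since $h \geq 3$, the sum over all $u \geq 1$ is $O(q^{-3})$.
\end{proof}

\subsection{Short refutations yield impossible scripts}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix probes with both properties of Lemma~\ref{lem:good}. Suppose that $A_1,\dots,A_T$ is a refutation with fan-in $s$ and $T \leq \Delta^K$. We use it to build a legal script that reaches stage $0$, and then derive a contradiction.

A candidate $(A_a,\varphi)$ is \emph{honest for the index $a$} if $\varphi(i) = \xi_i$ for all $i$ in the domain $J$ of $\varphi$. Its residue is $(A_a \cap U) \setminus V_{I \cup J}$, which can only shrink as the script runs.

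At the start of stage $j$ we have $U = X$. We call an index $a$ \emph{negligible} in stage $j$ if, at that time, some honest candidate for $a$ has at most $\beta_j|X|$ points in its residue. We maintain the invariant that, at the start of each stage $j$, there is an index $t$ such that:
\begin{description}
\item[(I1)] $X \subseteq A_t$ and $|X| \geq \rho_{j+1} \cdots \rho_K |\Omega|$.
\item[(I2)] No edge is heavy for $X$.
\item[(I3)] Fewer than $\Delta^j$ indices $a < t$ are not negligible.
\end{description}
For $j = K$ this holds with $t = T$. Note that (I2) and~\eqref{eq:params} give
\begin{equation}
\label{eq:cover}
|X \cap V_H| \leq |H|^r\theta|X| \leq |X|/4 \qquad \text{for all } H \subseteq [m] \text{ with } |H| \leq 2wM.
\end{equation}

\medskip\noindent\emph{Choosing the next move.}
Suppose we are in stage $j \geq 1$, and the script so far is legal and has fewer than $M$ moves. Then $|I| \leq wM$. Perform the cleaning step, which is the same for all moves. Call an index $a$ \emph{small} if some honest candidate for $a$ is now tiny.

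We attach to each small index $a$ one such candidate $\chi_a$, called its \emph{witness}. If $a$ is negligible, we take a candidate that showed this at the start of the stage; it is tiny because $\beta_j \leq \rho_j$. Otherwise we choose $\chi_a$ when $a$ is first found to be small in this stage. A witness remains tiny, and we keep it until the stage ends.

The index $t$ is not small. Indeed, there have been at most $2M$ cleaning steps in this stage. By Lemma~\ref{lem:clean} and~\eqref{eq:params}, they removed at most $|X|/4$ points. All other points of $X \setminus U$ lie in $V_I$. By (I1) and~\eqref{eq:cover}, every honest candidate for $t$ has at least $|X|/2 > \rho_j|X|$ points in its residue.

Let $b \leq t$ be the least index that is not small. The line of the next move is $A_b$. We choose its edges greedily: as long as fewer than $h$ edges are listed and some edge is heavy for $A_b \cap U$, we list that edge and expose it.

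At any time in this procedure, the union $J$ of the edges listed in this move has at most $rh = w$ elements. The current set $A_b \cap U$ equals $R(\chi)$, where $\chi$ is the honest candidate for $b$ with domain $J$. Since $b$ is not small, this set has more than $\rho_j|X|$ points, and so it is dense by (I1). Hence all checks succeed, and the final set $Y = A_b \cap U$ satisfies
\begin{equation}
\label{eq:large}
|Y| > \rho_j|X|.
\end{equation}

If $h$ edges were listed, the move is an \kw{expose} move. Otherwise no edge is heavy for $Y$. All indices below $b$ are small, so we can define
\[
S = \{\, a < b : |R(\chi_a) \cap Y| > \beta_{j-1}|Y| \,\}.
\]
The move is a \kw{boost} move if $|S| \geq \Delta^{j-1}$, and a \kw{descend} move otherwise.

After a \kw{descend} move, the invariant holds for stage $j-1$ with the index $b$. Property (I1) follows from~\eqref{eq:large}, and (I2) holds because no edge is heavy for $Y$. For (I3), note that the residue of $\chi_a$ in the new state is contained in $R(\chi_a) \cap Y$. So every $a < b$ outside $S$ is negligible in stage $j-1$.

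\medskip\noindent\emph{A stage has at most $4\Delta L$ boosts.}
If $a$ is negligible in stage $j$, then~\eqref{eq:scales} and~\eqref{eq:large} give
\[
|R(\chi_a)| \leq \beta_j|X| = \beta_{j-1}\rho_j|X| < \beta_{j-1}|Y|,
\]
so $a \notin S$. Each boost therefore doubles the weights of the witnesses of at least $\Delta^{j-1}$ non-negligible indices below $t$. By (I3), there are fewer than $\Delta^j$ such indices. After $u$ boosts in this stage, some witness thus has weight at least $2^{u/\Delta}$. On the other hand, Lemma~\ref{lem:clean} gives
\[
\omega(\cC) \leq 2^L \Bigl(1 + \frac{1}{2\Delta}\Bigr)^u \leq 2^{L + 3u/(4\Delta)}.
\]
Hence $u \leq 4\Delta L$.

\medskip\noindent\emph{The script reaches stage $0$.}
After each new move, the script is legal and has at most $K(4\Delta L + 1) = M/2$ moves of the types \kw{boost} and \kw{descend}. By Lemma~\ref{lem:good}, it still has fewer than $M$ moves. So the construction can be continued whenever $j \geq 1$, and it cannot be continued forever. It therefore reaches stage $0$, with $|I| \leq wM$.

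\medskip\noindent\emph{The contradiction.}
In stage $0$, property (I3) says that every $a < t$ is negligible. The line $A_t$ contains $X$, and it has at most $s$ premises. For each premise $A_a$, take the domain of an honest candidate whose residue has at most $\beta_0|X| = |X|/q$ points. For each premise $Q_e$, take the edge $e$. Let $H$ be the union of $I$ with these sets, so that $|H| \leq wM + sw \leq 2wM$. At most $s|X|/q$ points of $X$ lie outside $V_H$. By~\eqref{eq:cover} and~\eqref{eq:params},
\[
|X| \leq |X|/4 + s|X|/q \leq |X|/2 .
\]
This is impossible, since $X$ is nonempty by (I1).
\end{proof}

\section{Proof systems with short lines}
\label{sec:systems}

\subsection{Random formulas}

\begin{theorem}
\label{thm:random}
For all $0 < \delta < 1/4$ and $B \geq 1$ there is $\gamma > 0$ such that the following holds for large $N$. Let $k \leq \gamma N$ and $N, m \leq 2^{Bk}$, and put $s = 2^{(1/2 - \delta)k}$. Let $\cL$ be a family of at most $2^s$ lines over $N$ variables. With probability at least $1 - 2^{-k}$, a random $k$-CNF formula with $m$ clauses has no $\cL$-refutation with fan-in $s$ and length at most $(N/k)^{\delta k/4}$.
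\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} with $r = 1$, $v = 2$ and $n = N$. For $\gamma = 2^{-4d-2}$ we have $K \geq \log(N/k) - 2d - 1 \geq \frac12 \log(N/k)$.
\end{proof}

For $m = N2^k$, the expected number of satisfying assignments is at most $(2/e)^N$, so these formulas are unsatisfiable with high probability. Given $c \geq 1$, take $k = \lceil 3c\log N \rceil$, $\delta = 1/6$ and $B = 2$. The formulas then have polynomial size, and they need $N^{\Omega(\log N)}$ lines from any fixed family of size $2^{N^c}$, with fan-in $N^c$.

\subsection{Short lines do not simulate DRAT}

Random formulas may well be hard for every proof system. We now turn to formulas that are easy once long lines or interference are available.

\begin{theorem}
\label{thm:constant}
For each integer $c \geq 1$ and infinitely many $N$, there is a distribution of CNF formulas over $N$ variables, of width $O(c)$, with the following properties.
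\begin{enumerate}
\item All these formulas have Frege and DRAT refutations of size $N^{O(c)}$.
\item For every family $\cL$ of at most $2^{N^c}$ lines, with probability $1 - o(1)$ every $\cL$-refutation of the formula with fan-in $N^c$ has length $N^{\Omega(\log N)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $r = 2$, $\delta = 1/8$ and $B = 2$, so that $d = 64$. Let $v$ grow, and put $n = v^{2d+1}$, $k = 8c(2d+2)$ and $m = q+1$. Then $v \leq N \leq v^{2d+2}$, so $s = q^{1/8} \geq N^c$ and $q = N^{O(c)}$. Moreover, $K = \lfloor \log(v/(k \log v)) \rfloor = \Omega(\log N)$. Apply Lemma~\ref{lem:upper} and Theorem~\ref{thm:main} to $F_2$.
\end{proof}

Allowing wider clauses, we can determine for which line sizes a semantic system can be polynomially bounded.

\begin{theorem}
\label{thm:threshold}
\begin{enumerate}
\item Let $s(N) = 2^{o(N)}$, and let $\cL_N$ be a family of at most $2^{s(N)}$ lines over $N$ variables. There are formulas $G_N$ over $N$ variables that have Frege and DRAT refutations of size polynomial in that of $G_N$, but need $\cL_N$-refutations of superpolynomial length, even with fan-in $s(N)$.
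\item For every $\gamma > 0$ there are families $\cL_N$, with $|\cL_N| \leq 2^{2^{\gamma N}}$ for large $N$, that are polynomially bounded with fan-in $2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, add contradiction to $\cL_N$ if it is missing. Take $r = 2$, $\delta = 1/8$, $B = 2$, $v = 2$, $n = N$, $k = \lceil 8 \log(s(N) + N) \rceil$ and $m = q+1$. Since $k = o(N)$, we have $K \to \infty$. Theorem~\ref{thm:main} gives an instance $G_N$ of $F_2$ that needs $q^{K/16}$ lines with fan-in $q^{1/8} \geq s(N)$. This formula has at most $q^3$ clauses. It has more than $q^{1/8}$ distinct clauses, since it cannot be refuted by a single inference. Its size is thus $q^{\Theta(1)}$, and Lemma~\ref{lem:upper} gives the short refutations.

For the second claim, let $\cL_N$ consist of the CNF formulas with at most $2^{\gamma N/2}$ clauses. These define at most $(3^N + 1)^{2^{\gamma N/2}}$ lines. An unsatisfiable formula with $m \leq 2^{\gamma N/2}$ clauses is refuted by conjoining them one at a time. If $m > 2^{\gamma N/2}$, then exhaustive search gives a resolution refutation of length at most $2^{N+1} \leq 2m^{2/\gamma}$.
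\end{proof}

Expressions with $\ell$ symbols over $N$ free variables define $2^{O(\ell \log (N+\ell))}$ lines. Polynomial inequalities of degree $D$, with arbitrary real coefficients, define $2^{O(N \sum_{i \leq D} \binom{N}{i})}$ lines~\cite{Cover65}. The latter are the lines of the threshold system $\mathrm{Th}(D)$~\cite{BPS07}. Theorems~\ref{thm:constant} and~\ref{thm:threshold} therefore give the following.

\begin{corollary}
\label{cor:systems}
Consider dag-like semantic refutations with constant fan-in whose lines are either
\begin{itemize}
\item formulas, circuits, decision diagrams or quantified Boolean formulas of size at most $\ell(N)$, for a fixed function $\ell(N) = 2^{o(N)}$; or
\item polynomial inequalities of degree at most $D(N)$, for a fixed function $D(N) = o(N)$.
\end{itemize}
Each of these systems needs superpolynomial length on some formulas with polynomial-size Frege refutations. If $\ell$ is a polynomial, or $D$ is a constant, then it needs length $N^{\Omega(\log N)}$ on such formulas of constant width.
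\end{corollary}

\subsection{Dynamic proofs need long contexts}

We now return to the framework of~\cite{RP25}, with clauses and cubes as static constraints. A \emph{program} is a list of assignments $\langle\sigma\rangle$, tests $T\test$, choices between two programs, and branches on a static constraint $T$. Here $\sigma$ substitutes literals or constants for finitely many variables. The dynamic constraint $\varepsilon.C$ holds in an assignment if $C$ holds after every run of $\varepsilon$ from that assignment. Programs and constraints may use any number of new variables.

A proof term is checked against a database of premises and a set of goals. It is made of four kinds of instructions.
\begin{itemize}
\item \kw{lem} proves some constraints by a subproof and adds them to the database.
\item \kw{ctx} $\varepsilon$ strips the prefix $\varepsilon$ from the premises and goals that have it, and proves these goals from these premises by a subproof.
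\item \kw{qed} proves goals from the static premises, by unfolding the program of each goal. A choice or a branch gives two subgoals, and the tests passed on the way become premises.
\item \kw{elim} proves static goals from all premises, by unfolding the programs of the premises. A choice gives two premises. A test or branch on $T$ gives two cases, with the additional premises $T$ and $\overline{T}$ respectively.
\end{itemize}
During unfolding, an assignment is applied to everything that follows it, as its semantics requires. Unfolding produces a tree of implications. At each leaf, unit propagation must refute the premises together with the negated goal.

This tree may be exponentially large, so the size of a term does not bound the work of the checker. We define the \emph{cost} of a term as its size plus the total size of all implications in these trees. The \emph{full form} of a premise or goal is obtained by prefixing it with the programs of all enclosing \kw{ctx} instructions. The \emph{context length} of a term is the largest number of symbols in the program of a full form.

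One instruction may use the entire database, so we must break it into inferences of small fan-in.

\begin{lemma}
\label{lem:flatten}
For all $N$ and $\ell$ there is a family $\cL_{N,\ell}$ of $2^{O((N+\ell)\log(N+\ell))}$ lines with the following property. If a proof term of context length at most $\ell$ and cost $S$ derives $\bot$ from a CNF formula $F$ over $N$ variables, then $F$ has an $\cL_{N,\ell}$-refutation of length $O(S)$ with fan-in $O(N+\ell)$.
\end{lemma}
\begin{proof}
Give all new variables the initial value $0$. Each dynamic constraint then defines a line over $N$ variables, and entailments are preserved. Let $\cL_{N,\ell}$ consist of the lines defined by constraints $\varepsilon\,T_1\test\,T_2\test.T_3$, where $\varepsilon$ has $O(\ell)$ symbols and the $T_i$ are static constraints of any size. In any run, only the $N$ original variables and the $O(\ell)$ variables assigned in $\varepsilon$ can be nonzero. So each $T_i$ can be simplified to have $O(N+\ell)$ literals. Renaming the new variables does not change the line, which gives the bound on $|\cL_{N,\ell}|$.

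Let $\pi = \varepsilon\,T_1\test\,T_2\test$ be as above. Suppose that unit propagation refutes a set $G$, and that we have derived $\pi.D$ for all $D \in G$. We can then derive $\pi.l$ for each propagated literal $l$ in turn, and finally $\pi.\bot$. Each step uses one $\pi.D$ and some earlier constraints $\pi.l'$. The latter define only $O(N+\ell)$ distinct lines, so the fan-in is as required.

We now derive the full form of each goal, in the order in which the checker establishes the goals. The instructions \kw{lem} and \kw{ctx} need no inferences of their own. For the other two, let $\varepsilon$ be the concatenation of the enclosing \kw{ctx} programs.

Consider the tree for one goal of a \kw{qed} instruction. To a node with added tests $T_1,\dots,T_p$ and goal $\Phi$, we associate the constraint $\varepsilon\,T_1\test \cdots T_p\test.\Phi$. The tests, the pending substitution and the unread part of the program have $O(\ell)$ symbols in total, so this defines a line of $\cL_{N,\ell}$. The constraint of an inner node is entailed by those of its children. At a leaf with goal $C$, let $\pi = \varepsilon\,T_1\test \cdots T_p\test\,\overline{C}\test$. For each $D$ in the propagation check, $\pi.D$ is either valid or entailed by the full form of a premise. We thus derive $\pi.\bot$, which is equivalent to the constraint of the leaf.

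Now consider the tree for a goal $C$ of an \kw{elim} instruction. Each case distinction adds a cube in one child and the opposite clause in the other. For a node $\nu$, let $P_\nu$ be the conjunction of the \emph{cubes} added by case distinctions on the path to $\nu$, and let $\pi_\nu = \varepsilon\,P_\nu\test\,\overline{C}\test$. We derive $\pi_\nu.\bot$ for all nodes $\nu$ by a depth-first traversal that visits cube children first.

An inner node has the same $\pi_\nu$ as its clause child or its only child, so it suffices to treat a leaf $\nu$. For each $D$ in the propagation check at $\nu$, we obtain $\pi_\nu.D$ as follows.
\begin{itemize}
\item If $D$ is $\overline{C}$ or an added cube, then $\pi_\nu.D$ is valid.
\item If $D$ is a clause added by the case distinction at an ancestor $\mu$, then the cube child of $\mu$ has already been treated. Its constraint is equivalent to $\pi_\mu.D$, which entails $\pi_\nu.D$.
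\item Otherwise $D$ results from unfolding one premise past at most $\ell$ tests $T$, each of them added on the path to $\nu$. Then $\pi_\nu.D$ is entailed by the full form of that premise and these constraints $\pi_\nu.T$.
\end{itemize}
Unit propagation now gives $\pi_\nu.\bot$. At the root, this constraint is equivalent to $\varepsilon.C$.

In both cases, the number of lines is linear in the total size of the implications in the tree.
\end{proof}

\begin{theorem}
\label{thm:contexts}
For every $c$ there are constant-width formulas over $N$ variables that have polynomial-size DRAT refutations, but whose refutations by proof terms of context length at most $N^c$ have cost $N^{\Omega(\log N)}$. For every $\ell(N) = 2^{o(N)}$ there are formulas that have polynomial-size DRAT refutations, but whose refutations by proof terms of context length at most $\ell(N)$ have cost superpolynomial in the size of the formula.
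\end{theorem}
\begin{proof}
Apply Theorems~\ref{thm:constant} and~\ref{thm:threshold} to the families from Lemma~\ref{lem:flatten}.
\end{proof}

The theorem places no bound on the number of contexts, lemmas or new variables. Adding loops or rules for program equivalence would not help either. As long as full forms have at most $N^c$ symbols and each inference is an entailment from at most $N^c$ premises, Theorem~\ref{thm:constant} applies directly.

\section{Conclusion}

DRAT keeps its lines short by using rules that do not preserve models. Dynamic proofs preserve models, and record the missing information in their contexts. Theorems~\ref{thm:constant} and~\ref{thm:threshold} show that this exchange is forced. A system that simulates DRAT by entailments from few premises must use lines of exponential size in the number of variables on some formulas, whatever language these lines are written in.

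The argument uses nothing about a proof system except its fan-in and the number of its possible lines. It uses nothing about the formula except the independence of the probes and Lemma~\ref{lem:sampler}.

\subsection{Future work}

Each stage of our argument handles a factor $\Delta$ in the length of the proof, and squares the threshold $\rho_j$. This allows only logarithmically many stages, which is why the bounds are quasi-polynomial. We do not know whether exponential bounds hold for arbitrary families of lines, or whether some family of $2^{N^{O(1)}}$ lines refutes all polynomial-size unsatisfiable formulas in quasi-polynomial length.

A second question is whether $s$ in Theorem~\ref{thm:random} can be raised from about $2^{k/2}$ to about $2^k$. The square root arises because a script has roughly $\Delta s$ moves, and each of them may expose $s$ probes.

Finally, our method says nothing about DRAT without new variables~\cite{BussT21}. A step there depends on a whole accumulated formula, and there are too many such formulas for Lemma~\ref{lem:good}.

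\end{document}
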